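# A Discrete-Time Lur'e System with Asymmetric Saturation Whose Exponentially Unstable Equilibrium Attracts Every Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under nonsingularity assumptions, an asymptotically stable discrete-time plant with a zero at 1, in feedback with a saturation, oscillates for almost all initial conditions whenever its linearization has an eigenvalue outside the unit circle. This paper shows that, without these assumptions, there need not be even one oscillating trajectory. For every saturation with limits $-M$ and $1$, where $M\ge2000$, we construct a ninth-order plant for which the origin is a hyperbolic saddle and every trajectory converges to it. For $M\ge200^6$, a thirteenth-order plant does the same with a nonsingular open-loop dynamics matrix. Both examples have two unstable eigenvalues, which is the least possible number. The case of equal saturation limits remains open.

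## 1. Introduction

Self-excited oscillations are usually explained by two facts: the equilibrium is unstable, and the trajectories are bounded. A trajectory that can neither settle nor escape is expected to oscillate.

Paredes, Islam, Kouba, and Bernstein [1] developed this explanation for discrete-time Lur'e systems. Their plant is asymptotically stable, with a zero at 1 and no other zeros on the unit circle, and their nonlinearity is a symmetric saturation. Let $(A,B,C)$ be a minimal realization of the plant, with the loop gain included in $B$. The last theorem of [1, Section 4] states that, if $A$ is nonsingular and $A+BC$ has a simple eigenvalue outside the unit circle, then almost every response is bounded and nonconvergent.

Paredes, Kouba, and Bernstein [2] extended the analysis to piecewise-$C^1$ nonlinearities, which include asymmetric saturations. For a saturation, Corollary 3.11 of [2] gives nonconvergence for almost all initial conditions whenever the plant is asymptotically stable with a zero at 1, $\operatorname{spr}(A+BC)>1$, and both $A$ and $A+BC$ are nonsingular.

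Nonsingularity enters these proofs to ensure that sets of measure zero have preimages of measure zero. One might therefore expect a weaker conclusion to survive without it, such as oscillation on a set of positive measure, or at least the existence of one nonconvergent trajectory. The present paper shows that even the latter conclusion is false.

We consider the Lur'e system
$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad u_k=\max\{-M,\min\{y_k,1\}\}, \tag{1}
$$
where $M>0$. For every $M\ge2000$, Theorem 4.4 gives an explicit plant in the class of [1] for which the origin is a hyperbolic saddle, and yet every trajectory reaches the stable subspace in finitely many steps and converges to zero. The largest eigenvalue can exceed $M/10-1$. In this example, $A+BC$ is nonsingular. For $M\ge200^6$, a second example has $A$ nonsingular instead. Hence neither nonsingularity assumption in [2] can be omitted.

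The construction requires strongly unequal limits, which is equivalent to a constant offset at the input of the symmetric saturation in [1]. The case $M=1$ is not settled here. The examples are also exactly tuned, as they must be in view of [2].

Attractive but unstable equilibria are classical. However, Vinograd's planar example [3] has zero linearization, and, for continuous maps of the line, a globally attracting fixed point is always stable [4]. In infinite dimensions, a linearly unstable equilibrium can be asymptotically stable [5]; see also [6]. That phenomenon is different, since the origin of (1) is Lyapunov unstable in our examples. Offsets in saturated loops are known to be able to create limit cycles [7]. We know of no earlier finite-dimensional example in which a hyperbolic saddle of a continuous map attracts all of $\mathbb R^n$.

The paper is organized as follows. Section 2 defines the plants and locates their poles and zeros. Section 3 derives estimates for the saturated loop. Section 4 proves that every trajectory converges. Section 5 gives necessary conditions for this behavior, which show that two unstable eigenvalues are needed. Section 6 follows one trajectory numerically.

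**Nomenclature.** $\mathbf q$ is the forward shift, $\chi_A$ is the characteristic polynomial of $A$, $\operatorname{spr}(A)$ is its spectral radius, and $\operatorname{sat}_1$ is the saturation with limits $\pm1$. An eigenvalue is *stable* if its modulus is less than 1 and *unstable* if its modulus is greater than 1. The *stable subspace* is the real invariant subspace associated with the stable eigenvalues.

## 2. Transfer Function Analysis of the Linear Dynamics

Throughout Sections 2–4, let $\gamma\ge200$, and consider either of the following cases:

- **Case a:** $M\ge10\gamma$, $\eta=0$, and $n=9$.
- **Case b:** $M\ge\gamma^6$, $\eta=M^{-4}$, and $n=13$.

Define
$$
\tau\triangleq\frac{3}{2M},\qquad P\triangleq\frac32+\tau+\eta,\qquad \kappa\triangleq1-\frac1P .
$$
Since $\kappa-\frac13=2(\tau+\eta)/(3P)$, it follows that
$$
0\le\eta\le\tau\le0.00075,\qquad \tfrac13<\kappa<\tfrac13+\tau<0.335. \tag{2}
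$$
Next, define
$$
\begin{aligned}
U(z)&\triangleq1-(\gamma+\kappa)z^{-1}+\gamma z^{-2},\\
S(z)&\triangleq1+\tfrac14z^{-1}+\tfrac16z^{-2}+\tfrac1{12}z^{-3}+\tau z^{-7},\\
D(z)&\triangleq1-\eta z^{-11}U(z).
\end{aligned}
$$
The plant is
$$
G(z)\triangleq1-\frac{U(z)S(z)}{D(z)}. \tag{3}
$$

**Lemma 2.1.** The following statements hold:

1. $U(z)=(1-\lambda z^{-1})(1-\mu z^{-1})$, where $\gamma-1<\lambda<\gamma$ and $1<\mu<1.01$.
2. Neither $S$ nor $D$ has a zero in $|z|\ge1$.
3. The polynomials $z^nD(z)$ and $z^nU(z)S(z)$ are coprime.

**Proof.** The polynomial $z^2U(z)$ has the value $1-\kappa(\gamma-1)<0$ at $\gamma-1$ and the value $\gamma(1-\kappa)>0$ at $\gamma$. Hence it has a root $\lambda\in(\gamma-1,\gamma)$. Its other root is $\mu=\gamma/\lambda$, which proves 1).

For $|z|\ge1$, we have $|S(z)-1|\le\frac12+\tau<1$ and $|D(z)-1|\le\eta(2\gamma+2)<1$, which proves 2).

In Case a, $z^nD=z^9$, whereas $z^9US$ has the nonzero constant term $\gamma\tau$. In Case b, $z^{13}D$ has the nonzero constant term $-\eta\gamma$, and $D=1$ at each zero of $U$. If $S(z)=0$, then $|z|<1$ and
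$$
\tau=\left|z^7+\tfrac14z^6+\tfrac16z^5+\tfrac1{12}z^4\right|\le\tfrac32|z|^4 .
$$
Hence $|z|\ge M^{-1/4}$, and thus
$$
|D(z)-1|\le\eta(2\gamma+2)|z|^{-13}\le(2\gamma+2)M^{-3/4}<1 .
$$
This proves 3). $\square$

**Proposition 2.2.** Let $(A,B,C)$ be a minimal realization of $G$. Then the following statements hold:

1. $G$ is strictly proper and asymptotically stable, and has order $n$.
2. $G(1)=0$, and $G$ has no other zeros on the unit circle.
3. $A+BC$ has the simple unstable eigenvalues $\lambda$ and $\mu$, and its other eigenvalues are stable.
4. In Case a, $A$ is singular and $A+BC$ is nonsingular. In Case b, $A$ is nonsingular and $A+BC$ is singular.

**Proof.** Since $U$, $S$, and $D$ equal 1 at infinity, $G$ is strictly proper. Lemma 2.1 and (3) give $\chi_A=z^nD$ and $\chi_{A+BC}=z^nUS$, from which 1), 3), and 4) follow.

To prove 2), define $\tilde S\triangleq S+\eta z^{-11}$, so that $DG=1-U\tilde S$ and $\tilde S(1)=P$. Since
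$$
U=1/P-(1-z^{-1})(\gamma z^{-1}-\kappa),
$$
it follows that
$$
DG=(P-\tilde S)/P+(1-z^{-1})(\gamma z^{-1}-\kappa)\tilde S .
$$
Hence $G(1)=0$. For $|z|=1$, we have $|\tilde S|\ge0.49$ and
$$
|P-\tilde S|\le\left(\tfrac14+\tfrac13+\tfrac14+7\tau+11\eta\right)|1-z^{-1}|\le|1-z^{-1}| .
$$
Therefore, $|DG|\ge(0.49\cdot199-1)|1-z^{-1}|$, which is positive for $z\ne1$. $\square$

## 3. State Space Analysis of the Saturated Loop

All minimal realizations of $G$ are similar, and thus we may use the controllable canonical form. Its state is $x_k=[\xi_{k-1}\ \cdots\ \xi_{k-n}]^{\rm T}$, where
$$
D(\mathbf q)\xi_k=u_k,\qquad y_k=[D(\mathbf q)-U(\mathbf q)S(\mathbf q)]\xi_k . \tag{4}
$$
Fix an arbitrary trajectory of (1), and define
$$
\begin{gathered}
e_k\triangleq S(\mathbf q)\xi_k,\qquad w_k\triangleq y_k-u_k,\qquad c_k\triangleq e_k-u_k,\qquad t_k\triangleq\tau u_{k-7}-\eta w_{k-11},\\
\delta_k\triangleq e_k-e_{k-1},\qquad g_k\triangleq e_k-\lambda e_{k-1},\qquad h_k\triangleq e_k-\mu e_{k-1}.
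\end{gathered}
$$
Since $A$ is asymptotically stable and $u$ is bounded, all of these sequences are bounded.

It follows from (4) that $U(\mathbf q)e_k=-w_k$. Hence
$$
g_k=\mu g_{k-1}-w_k,\qquad h_k=\lambda h_{k-1}-w_k, \tag{5}
$$
$$
y_{k+1}=\gamma\delta_k+\kappa e_k-c_{k+1}. \tag{6}
$$
The definition of the saturation gives
$$
u_k>-M\ \Longrightarrow\ w_k\ge0,\qquad\quad u_k<1\ \Longrightarrow\ w_k\le0 . \tag{7}
$$
Furthermore, for all sufficiently large $k$,
$$
S(\mathbf q)u_k=D(\mathbf q)e_k=e_k+\eta w_{k-11},
$$
and thus
$$
c_k=\tfrac14u_{k-1}+\tfrac16u_{k-2}+\tfrac1{12}u_{k-3}+t_k, \tag{8}
$$
$$
\delta_k=u_k-\tfrac34u_{k-1}-\tfrac1{12}(u_{k-2}+u_{k-3}+u_{k-4})+t_k-t_{k-1}. \tag{9}
$$

These equations explain the construction. The signal $e$ carries both unstable modes. It obeys an unstable second-order recursion, except that it is clipped to the moving interval $[c_k-M,\,c_k+1]$. A downward crossing of zero drives $u$ to its lower limit for at least four steps. The delayed term $\tau u_{k-7}$ later places the upper end of the interval exactly at zero. There $e$ is held for two steps, which removes both unstable modes.

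To bound $t_k$, let $\bar e\triangleq\limsup|e_k|$ and $\bar w\triangleq\limsup|w_k|$. Then $\bar w\le(2\gamma+2)\bar e$ and $\bar e\le2M+\eta\bar w$. Since $\eta(2\gamma+2)\le\frac12$, it follows that $\bar e\le4M$, and thus $\eta\bar w<\tau$. Hence, for all sufficiently large $k$,
$$
|t_k-\tau u_{k-7}|\le\tau . \tag{10}
$$

Henceforth, we shift the time origin so that (4)–(10) hold for all $k\ge-20$. Since $-M\le u_k\le1$, it follows that, for all $k\ge-15$,
$$
-\tfrac32-\tau\le t_k\le2\tau,\qquad |t_k-t_{k-1}|\le1.51,\qquad c_k\le0.51 . \tag{11}
$$
If, in addition, $R\ge1$ and $|u_i|\le R$ for $k-8\le i\le k$, then $|t_{k-1}|$, $|t_k|$, and $|t_{k+1}|$ are at most $2\tau R$. In this case, (2), (6), and (8) give
$$
|t_k-t_{k-1}|\le0.003R,\quad |c_k|\le0.51R,\quad |e_k|\le1.51R,\quad |y_{k+1}-\gamma\delta_k|\le2R. \tag{12}
$$
In particular, (12) always holds with $R=M$.

The next result shows that $u$ stays at a limit as long as one of its four previous values is far from that limit.

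**Lemma 3.1.** Let $k\ge0$, $s\in\{1,-M\}$, and $R\ge|s|$. Assume that $u_k=s$, that $|u_i|\le R$ for $k-8\le i\le k$, and that $|u_i-s|\ge R/4$ for some $i\in\{k-4,\dots,k-1\}$. Then $u_{k+1}=s$.

**Proof.** The weights $\frac34,\frac1{12},\frac1{12},\frac1{12}$ in (9) sum to 1, and each difference $s-u_i$ is either zero or has the sign of $s$. Hence (9) and (12) imply that
$$
(\operatorname{sign}s)\,\delta_k\ge R/48-0.003R\ge R/60 .
$$
Therefore, $(\operatorname{sign}s)\,y_{k+1}\ge(\gamma/60-2)R\ge|s|$. $\square$

The following result controls the additional term in Case b.

**Lemma 3.2.** The following statements hold:

1. In Case b, if $k\ge-11$ and $u_k=1$, then $u_i\ge-M/2$ for $k\le i\le k+4$.
2. In both cases, $t_k\ge-\frac32$ for all $k\ge0$.

**Proof.** To prove 1), for $i\ge k$ define $R_i\triangleq\max\{1,|u_{i-4}|,\dots,|u_i|\}$. It follows from (6), (8), (9), and (11) that
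$$
|\delta_i|\le3.51R_i,\qquad |y_{i+1}-\gamma\delta_i|\le4R_i .
$$
Since $|u_{i+1}|\le|y_{i+1}|$, we obtain $R_{i+1}\le4\gamma R_i$.

Suppose that $u_i=1$ and $R_i\ge50$. Then one of $u_{i-4},\dots,u_{i-1}$ equals $-R_i$, and thus $\delta_i\ge R_i/12-1.51\ge R_i/20$. Hence $y_{i+1}\ge6R_i$, and so $u_{i+1}=1$.

Consequently, there is a first index $l\ge k$ such that $R_l<50$, and $u_k=\cdots=u_l=1$. For $l<i\le k+4$,
$$
|u_i|\le50(4\gamma)^4=12800\gamma^4\le M/2,
$$
which proves 1).

If $\eta w_{k-11}\le0$, then $t_k\ge-\tau M=-\frac32$. Otherwise, Case b holds and $u_{k-11}=1$. Then 1) gives $u_{k-7}\ge-M/2$, and (10) gives $t_k\ge-\frac34-\tau$. This proves 2). $\square$

## 4. Convergence Analysis of the Lur'e System

We first show that a single downward crossing of zero forces $e$ to vanish permanently.

**Lemma 4.1.** Assume that there exists $j\ge0$ such that $e_{j-1}\ge0>e_j$. Then $e_k=0$ for all sufficiently large $k$.

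**Proof.** *Step 1: The lower limit is held for four steps.* Note that $g_j<0$. If $k>j$ and $u_{j+1},\dots,u_k$ all exceed $-M$, then (5) and (7) imply that $g_j,\dots,g_k$ are negative, and thus $e_k\le\lambda^{k-j}e_j$. Since $e$ is bounded, there is a smallest $a\ge j$ such that $u_a=-M$.

If $a\le j+1$, let $i=j-1$, so that $e_i\ge0$. Otherwise, let $i=a-2$. In the latter case, $g_{a-1}<0$ and (12) give
$$
e_i>e_{a-1}/\lambda\ge-M/100 .
$$
In both cases, $i\in\{a-2,a-1\}$ and $u_i=e_i-c_i\ge-M/2$. Applying Lemma 3.1 with $s=-M$ and $R=M$ at $k=a,a+1,a+2$ yields
$$
u_a=u_{a+1}=u_{a+2}=u_{a+3}=-M. \tag{13}
$$

*Step 2: The delayed term is exact.* We claim that
$$
t_{a+7}=t_{a+8}=t_{a+9}=t_{a+10}=-\tfrac32 . \tag{14}
$$
In Case a, this follows from (13). In Case b, it suffices to show that $-M<u_i<1$, and thus $w_i=0$, for $a-4\le i\le a-1$.

Since $u_a=-M$, Lemma 3.2 implies that $u_i<1$, and thus $w_i\le0$, for $a-4\le i\le a$. Suppose that $u_i=-M$ for some $i\in\{a-4,\dots,a-1\}$. The minimality of $a$ gives $i<j$, and (11) gives $e_i<0$. Since $e_{j-1}\ge0$, there exists $l$ such that $i<l<j$ and $e_{l-1}<0\le e_l$. Hence $g_l>0$. Since $w_k\le0$ for $l<k\le j$, it follows from (5) that $g_j>0$, which is a contradiction. This proves (14).

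*Step 3: The input moves to the upper limit.* Define $d\triangleq u_{a+4}+M\ge0$. It follows from (8), (9), (11), (13), and Lemma 3.2 that
$$
\delta_{a+4}\ge d-1.51,\qquad e_{a+4}\ge d-\tfrac32M-\tfrac32,\qquad c_{a+5}\le\tfrac14d-\tfrac12M+0.01 .
$$
By (2), $\frac32\kappa M\le\frac12M+\frac94$. Hence (6) gives
$$
y_{a+5}\ge\left(\gamma+\kappa-\tfrac14\right)d-1.51\gamma-3\ge-2\gamma,
$$
and thus
$$
-2\gamma\le u_{a+5}\le1. \tag{15}
$$
Since $M\ge10\gamma$, it follows from (9) that
$$
\delta_{a+5}\ge-2\gamma-\tfrac34+\tfrac14M-1.51\ge M/25 .
$$
By (12), $y_{a+6}\ge6M$, and so $u_{a+6}=1$. Since $u_{a+3}=-M$, Lemma 3.1 applies with $s=1$ and $R=M$ at $k=a+6$ and $k=a+7$. Therefore, $u_{a+7}=u_{a+8}=1$.

*Step 4: Both unstable modes are removed.* Let $k\in\{a+8,a+9\}$, assume that $u_k=1$, and define
$$
\Sigma\triangleq\sum_{i=1}^4(1-u_{k-i})\ge0 .
$$
By (14), $t_{k-1}=t_k=t_{k+1}=-\frac32$. Hence (8) and (9) give
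$$
\delta_k\ge\Sigma/12,\qquad e_k\ge-\Sigma/4,\qquad c_{k+1}\le-1 .
$$
It follows from (6) that $y_{k+1}\ge1$. Applying this argument twice yields $u_{a+6}=\cdots=u_{a+10}=1$. Therefore, by (8) and (14),
$$
e_{a+9}=e_{a+10}=1+\tfrac14+\tfrac16+\tfrac1{12}-\tfrac32=0 .
$$

*Step 5: No further clipping occurs.* We show by induction that $e_k=0$ and $|u_k|\le1$ for all $k\ge a+11$. Assume that $e_{k-2}=e_{k-1}=0$ and that $|u_i|\le1$ for $a+6\le i<k$. Then (6) gives $y_k=-c_k$.

If $k=a+11$, then $c_k=\frac12+t_k\in[-1,0.51]$ by Lemma 3.2 and (11). If $k\ge a+12$, then (15) and the induction hypothesis give $|u_{k-7}|\le2\gamma$, and thus
$$
|c_k|\le\tfrac12+\tau(2\gamma+1)<1 .
$$
In both cases, $|y_k|\le1$. Hence $u_k=y_k=-c_k$, and so $e_k=0$. $\square$

It remains to consider trajectories along which $e$ eventually has one sign.

**Lemma 4.2.** Assume that $e_k\ge0$ for all sufficiently large $k$. Then $e_k=0$ for all sufficiently large $k$.

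**Proof.** For all large $k$, (11) gives $u_k=e_k-c_k>-M$, and thus $w_k\ge0$. If $g_k<0$ at one such step, then (5) implies that $g$ is unbounded. Hence $e_k\ge\lambda e_{k-1}\ge0$ for all large $k$. Since $e$ is bounded and $\lambda>1$, the result follows. $\square$

**Lemma 4.3.** There are infinitely many $k\ge0$ such that $e_k\ge0$.

**Proof.** Suppose that $e_k<0$ for all large $k$.

First, suppose also that $u_k<1$ for all large $k$, so that $w_k\le0$. Since $g$ is bounded, (5) implies that $g_k\le0$ for all large $k$. Then $e_k\le\lambda e_{k-1}<0$, which contradicts the boundedness of $e$. Hence $u_k=1$ infinitely often.

Define $R_*\triangleq\limsup|u_k|\ge1$ and $R\triangleq1.01R_*$. Choose $K\ge0$ such that $e_k<0$ and $|u_k|\le R$ for all $k\ge K$. At each step $k\ge K+8$ with $u_k=1$, we have $c_k=e_k-1<-1$, and thus (12) gives $0.51R>1$. Hence $R_*>1$, and so $\liminf u_k=-R_*$.

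Choose $i\ge K+9$ such that $u_i\le-0.95R$, and let $m>i$ be the first later index such that $u_m=1$. We claim that
$$
\min\{u_{m-2},u_{m-1}\}\le1-R/4 . \tag{16}
$$
This is immediate if $m\le i+2$, and thus we assume that $m\ge i+3$.

For $i<k<m$, (5) and (7) give $h_k\ge\lambda h_{k-1}$. Furthermore, $h_{m-1}<\mu|e_{m-2}|\le2R$. Hence, for $i<k<m$,
$$
\delta_k=h_k+(\mu-1)e_{k-1}<h_k\le2R\lambda^{k-m+1}.
$$
Summing over $i<k\le m-2$ yields
$$
e_{m-2}\le e_i+\frac{2R}{\lambda-1}\le e_i+0.02R .
$$
By (11), $e_i\le-0.95R+0.51$. By (12), $u_{m-2}\le e_{m-2}+0.51R$. Therefore, $u_{m-2}\le0.51-0.42R$, which proves (16).

Now, applying Lemma 3.1 with $s=1$ at $k=m,m+1,m+2$ gives $u_m=\cdots=u_{m+3}=1$. It follows from (8) and Lemma 3.2 that $e_{m+3}=\frac32+t_{m+3}\ge0$, which is a contradiction. $\square$

The following theorem is the main result.

**Theorem 4.4.** Let $\gamma\ge200$, and assume that either $M\ge10\gamma$ and $\eta=0$ (Case a), or $M\ge\gamma^6$ and $\eta=M^{-4}$ (Case b). Consider (1), where $(A,B,C)$ is a minimal realization of (3). Then the following statements hold:

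1. $G$ is strictly proper and asymptotically stable, and its only zero on the unit circle is 1.
2. In Case a, $G$ has order 9 and $A+BC$ is nonsingular. In Case b, $G$ has order 13 and $A$ is nonsingular.
3. The origin is a hyperbolic saddle with exactly two unstable eigenvalues. Both are simple, and $\operatorname{spr}(A+BC)>\gamma-1$.
4. For every $x_0\in\mathbb R^n$, there exists $k_1$ such that, for all $k\ge k_1$, $u_k=y_k$ and $x_k$ lies in the stable subspace of $A+BC$. In particular, $x_k\to0$.

**Proof.** Statements 1)–3) follow from Lemma 2.1 and Proposition 2.2.

To prove 4), fix a trajectory. By Lemma 4.3, either $e_k\ge0$ for all large $k$, or $e_{j-1}\ge0>e_j$ for some $j\ge0$. Lemmas 4.1 and 4.2 thus imply that $e_k=0$ for all large $k$. Hence, for all large $k$,
$$
w_k=-U(\mathbf q)e_k=0,\qquad S(\mathbf q)\xi_k=0 .
$$
The first equation gives $x_{k+1}=(A+BC)x_k$. The second equation and Lemma 2.1 give $x_k\to0$. Therefore, $x_k$ lies in the stable subspace for all large $k$. $\square$

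The plant in Case b satisfies every assumption on the linear dynamics in the almost-everywhere theorem of [1]. That theorem therefore does not extend to arbitrary unequal limits. The step of its proof that fails is the assertion that proper affine subspaces have proper preimages under $A+BC$, which requires $A+BC$ to be nonsingular.

The next result restates Theorem 4.4 for a symmetric saturation with a constant offset.

**Corollary 4.5.** Let $1999/2001\le|v|<1$. Then there exists a strictly proper, asymptotically stable, ninth-order plant, whose only zero on the unit circle is 1, such that
$$
\hat x_{k+1}=A\hat x_k+B\operatorname{sat}_1(C\hat x_k+v) \tag{17}
$$
has a hyperbolic saddle equilibrium that attracts every trajectory.

**Proof.** Since $\operatorname{sat}_1$ is odd, we may assume that $v>0$. Let $M=(1+v)/(1-v)\ge2000$, and consider Case a with $\gamma=200$. With $r\triangleq1/(1-v)$, the nonlinearity in (1) is $r[\operatorname{sat}_1(y/r+v)-v]$. Since $C(I-A)^{-1}B=G(1)=0$, the change of variables $\hat x=x/r+(I-A)^{-1}Bv$ transforms (1) into (17). $\square$

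## 5. Necessary Conditions for Global Convergence

We now show that the number of unstable eigenvalues in Theorem 4.4 cannot be reduced. The result holds for every $M>0$, including $M=1$.

The proof uses standard properties of the Brouwer degree [8]. It also uses Sierpiński's theorem [9, Theorem 6.1.27]: if a compact connected Hausdorff space is a countable union of pairwise disjoint closed sets, then at most one of these sets is nonempty. Statement 4) below is a consequence of [2] and is included for completeness.

**Theorem 5.1.** Consider (1) with $M>0$. Assume that $\operatorname{spr}(A)<1$, $C(I-A)^{-1}B=0$, and $\operatorname{spr}(A+BC)>1$, and assume that $y$ converges for every $x_0\in\mathbb R^n$. Then the following statements hold:

1. $A+BC$ has no eigenvalues on the unit circle.
2. The number of unstable eigenvalues of $A+BC$, counted with multiplicity, is even.
3. $A+BC$ has a stable eigenvalue, and thus $n\ge3$.
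4. At least one of $A$ and $A+BC$ is singular.

**Proof.** Write (1) as $x_{k+1}=f(x_k)$. Define $J\triangleq A+BC$ and $\mathcal V\triangleq\{x:-M<Cx<1\}$, so that $f(x)=Jx$ on $\mathcal V$.

If $y$ converges, then $u$ converges. Since $A$ is asymptotically stable and $C(I-A)^{-1}B=0$, it follows that $y_k\to0$. Hence $u_k\to0$ and $x_k\to0$. Every trajectory thus converges to zero and eventually remains in $\mathcal V$. It therefore eventually lies in the stable subspace $\mathcal X$ of $J$.

An eigenvalue of $J$ on the unit circle yields a bounded solution of $x_{k+1}=Jx_k$ that does not tend to zero. A small multiple of this solution remains in $\mathcal V$ and is thus a trajectory of (1). This proves 1).

To prove 2), note that $f^2(x)-A^2x$ is bounded. Hence the degree of $x\mapsto x-f^2(x)$ on a sufficiently large ball is $\operatorname{sign}\det(I-A^2)=1$. Since every trajectory converges to zero, the origin is the only zero of this map. Near the origin, the map is $I-J^2$, which is nonsingular by 1). Therefore, $\det(I-J^2)>0$, and so the number of real unstable eigenvalues is even. The nonreal unstable eigenvalues occur in conjugate pairs, which proves 2).

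To prove 3), suppose that every eigenvalue of $J$ is unstable. Then $\mathcal X=\{0\}$, and every trajectory reaches zero in finitely many steps. Let $\mathcal E_k$ be the set of initial conditions that first reach zero at step $k$. Since $J$ is nonsingular,
$$
\mathcal E_0=\{0\},\qquad \mathcal E_1=f^{-1}(\{0\})\setminus\mathcal V,\qquad \mathcal E_{k+1}=f^{-1}(\mathcal E_k)\quad(k\ge1).
$$
These sets are closed and pairwise disjoint, and they cover $\mathbb R^n$. At least two of them meet the closed unit ball, which contradicts Sierpiński's theorem. Hence $J$ has a stable eigenvalue, and 2) gives $n\ge3$.

Finally, suppose that $A$ and $J$ are nonsingular. Then each of the three affine pieces of $f$ is invertible, and thus sets of measure zero have preimages of measure zero. Since $\mathcal X$ is a proper subspace, the set $\bigcup_{k\ge0}f^{-k}(\mathcal X)=\mathbb R^n$ has measure zero, which is a contradiction. This proves 4). $\square$

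For sufficiently unequal limits, parity is the only restriction on the number of unstable eigenvalues.

**Corollary 5.2.** Let $M\ge2000$, and let $p$ be a positive integer. Then there exists a system that satisfies the assumptions of Theorem 5.1 and has exactly $p$ unstable eigenvalues if and only if $p$ is even.

**Proof.** Necessity follows from Theorem 5.1. For $p=2m$, use the plant $G(z^m)$, where $G$ is given by Case a with $\gamma=200$. The recursion (4) then splits into $m$ independent copies, one for each residue class of $k$ modulo $m$. Each copy converges by Theorem 4.4. The unstable eigenvalues are the $m$th roots of $\lambda$ and $\mu$. $\square$

## 6. Numerical Example

**Example 6.1.** Consider Case a with $\gamma=200$ and $M=2000$. Then $\tau=3/4000$, $\kappa=2003/6003$, $\lambda\approx199.33$, and $\mu\approx1.0034$. Since $D=1$, the state is $x_k=[u_{k-1}\ \cdots\ u_{k-9}]^{\rm T}$.

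Let $x_0=[-1\ \ 0\ \cdots\ 0]^{\rm T}$. Equations (6) and (8) give the following response, where the integer entries are exact and the others are rounded.

| $k$ | $u_k$ | $e_k$ | $k$ | $u_k$ | $e_k$ |
|---|---|---|---|---|---|
| 0 | −200.08 | −200.33 | 8 | 1 | −167.08 |
| 1 | −2000 | −2050.19 | 9 | 1 | −0.167 |
| 2 | −2000 | −2533.43 | 10 | 1 | 0 |
| 3 | −2000 | −2850.01 | 11 | 1 | 0 |
| 4 | −2000 | −3000 | 12 | 1 | 0 |
| 5 | −2000 | −3000 | 13 | −0.499 | 0 |
| 6 | −0.999 | −1001.00 | 14 | −0.126 | 0 |
| 7 | 1 | −499.40 | 15 | 0.031 | 0 |

The lower limit is first reached at $a=1$. As in Lemma 4.1, $e_k=0$ for all $k\ge a+9=10$, and the response then decays along the stable subspace.

The example in [1, Section 5] also reaches the stable subspace, but it does so from a specially chosen initial condition, and a perturbation of size $10^{-12}$ restores the oscillation. By Theorem 4.4, no change of the initial condition produces a sustained oscillation here.

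## 7. Conclusions and Future Work

For a saturation whose limits have ratio at least 2000, an asymptotically stable plant with a zero at 1 can yield an exponentially unstable equilibrium that attracts every trajectory. Thus boundedness, uniqueness of the equilibrium, and linear instability do not together imply that any trajectory oscillates. For sufficiently large ratios, nonsingularity of only one of $A$ and $A+BC$ does not restore this implication. Two unstable eigenvalues suffice for this behavior, whereas an odd number never does.

Two questions remain open. The first is whether the same behavior can occur with equal saturation limits and no offset. The second is the least possible order, which, for $M\ge2000$, lies between 3 and 9.

## References

[1] J. A. Paredes, S. A. U. Islam, O. Kouba, D. S. Bernstein, Self-excited dynamics of discrete-time Lur'e systems, arXiv:2109.12732, 2021.

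[2] J. Paredes, O. Kouba, D. S. Bernstein, Self-excited dynamics of discrete-time Lur'e models with affinely constrained, piecewise-$C^1$ feedback nonlinearities, arXiv:2307.03851, 2023.

[3] W. Hahn, *Stability of Motion*, Springer, 1967.

[4] H. Sedaghat, The impossibility of unstable, globally attracting fixed points for continuous mappings of the line, *Amer. Math. Monthly* 104 (1997) 356–358.

[5] H. M. Rodrigues, J. Solà-Morales, An example on Lyapunov stability and linearization, arXiv:1902.02111, 2019.

[6] T. Gallay, B. Texier, K. Zumbrun, On nonlinear stabilization of linearly unstable maps, arXiv:1606.07573, 2016.

[7] W. P. Heath, J. Carrasco, D. A. Altshuller, Multipliers for nonlinearities with monotone bounds, arXiv:2009.09366, 2020.

[8] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[9] R. Engelking, *General Topology*, revised edition, Heldermann, 1989.
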